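\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\LCTD}{\texttt{Linear-CTD}}

\title{A Short Proof of the Finite Sample Bounds for\\
Distributional TD Learning with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Peng, Jin, Zhang and Zhang (2025) proved that linear-categorical temporal
difference (TD) learning estimates return distributions at a rate that does not
deteriorate with the number of atoms. We give a short, self-contained proof of
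their theorem. It consists of an explicit formula for the categorical Bellman
matrix, the polarization identity, and a one-step inequality for a quadratic
potential. It needs no Kronecker products, no products of random matrices and no
outside theorem on stochastic approximation. The same one-step inequality gives
the $L^p$ and high-probability bounds. The conclusion is also stronger: the
$L^2$ bound holds for any number of atoms and any step size up to $1/4$, and the
sample size barrier of the original analysis disappears.
\end{abstract}

\section{Introduction}

Distributional policy evaluation \cite{bellemare2017,bellemare2023} asks for the
whole law of the discounted return of a policy in a Markov decision process
(MDP). Its basic algorithm is distributional temporal difference (TD) learning,
commonly run with distributions supported on a fixed grid.

For tabular problems, this algorithm and its model-based variants are well
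understood \cite{rowland2018,rowland2024,peng2024}. With linear function
approximation, an asymptotic result was given in \cite{bellemare2019}. The first
finite-sample rates are due to Peng, Jin, Zhang and Zhang \cite{peng2025}. They
showed that their linear-categorical TD algorithm (\LCTD) obeys the same bounds
that Samsonov et al.\ \cite{samsonov2024} obtained for ordinary linear TD. Their
proof vectorizes the algorithm, establishes exponential stability for the
resulting products of random matrices, and then invokes the stochastic
approximation theorems of \cite{samsonov2024}. The only other proof we know of
derives the result from a finer, instance-dependent analysis \cite{jin2025}. It
is natural to ask: \emph{can these rates be read off from a single step of the
algorithm?}

We show that they can. The expected decrease of the squared error in one step is
large enough to pay for the multiplicative noise twice, once in the iterate and
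once in the martingale that controls the averaged iterate. We therefore take the
sum of the two squared norms as a potential. The multiplicative noise cancels,
and a scalar recursion remains.

\paragraph{Notation.}
We write $(z)_+=\max\{z,0\}$, and $\lesssim$, $\gtrsim$ hide universal constants.
The notation $\widetilde{\mathcal O}$ also hides logarithmic factors. The
Euclidean norm on the feature space $\R^d$ is $\|\cdot\|_2$. Coordinates of
$\R^K$ are indexed by $0,\dots,K-1$, and $\mathbf 1_K$ is the all-ones vector.
On $\R^K$ and $\R^{d\times K}$ we always use the \emph{rescaled} inner products
\[
 \langle u,v\rangle=\frac{u^\top v}{K(1-\gamma)^2},\qquad
 \langle U,V\rangle=\frac{\operatorname{tr}(U^\top V)}{K(1-\gamma)^2},
\]
where $\gamma$ is the discount factor, and $\|\cdot\|$ denotes the induced norms.
For $\phi\in\R^d$ we then have
\[
 \langle U,\phi u^\top\rangle=\langle U^\top\phi,u\rangle,\qquad
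 \|\phi u^\top\|=\|\phi\|_2\|u\|,\qquad
 \|U^\top\phi\|\le\|\phi\|_2\|U\|.
\]

\paragraph{Contributions.}
Our main contribution is a proof of the $L^2$ theorem
\cite[Theorem~4.1]{peng2025} from three short lemmas, with no result imported
from earlier work. One further Taylor expansion gives the $L^p$ and
high-probability theorems \cite[Theorems~E.1 and~4.2]{peng2025}, without a
Burkholder or Rosenthal inequality.

The shorter argument also gives more. It drops the hypothesis
$K\ge(1-\gamma)^{-1}$ on the grid size, enlarges the range of step sizes from
$\alpha<(1-\sqrt\gamma)/76$ to $\alpha\le1/4$, and removes the dependence of the
leading term on $\alpha$. As a result, \LCTD\ with $\alpha=1/4$ attains the
barrier-free sample complexity that \cite{jin2025} obtained by variance
reduction. Several ingredients have counterparts in the analysis of ordinary TD,
and we credit them in Appendix~\ref{app:related}.

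\paragraph{Organization.}
Sections~\ref{sec:background} and~\ref{sec:algorithm} describe the model and the
algorithm. Section~\ref{sec:results} states the bounds and compares them with
those of \cite{peng2025}. Section~\ref{sec:proof} contains the complete proof of
the $L^2$ theorem, and Section~\ref{sec:conclusion} concludes. Related work and
the remaining proofs are in the appendices.

\section{Backgrounds}\label{sec:background}

\subsection{Policy Evaluation}
Fix a policy $\pi$ in an MDP with Polish state and action spaces, rewards in
$[0,1]$ and discount factor $\gamma\in(0,1)$. Let $\mu_\pi$ be the stationary
distribution of the states under $\pi$. A \emph{transition} $(s,r,s')$ is
generated by drawing $s\sim\mu_\pi$, taking an action according to $\pi$, and
recording the reward $r$ and the next state $s'$. By stationarity, $s'$ also has
law $\mu_\pi$. As in the theorems of \cite{peng2025}, we work in the generative
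model setting: the data $(s_t,r_t,s_t')$, $t\ge1$, are independent transitions.

Each state has a feature vector $\phi(s)\in\R^d$. As in \cite{peng2025,jin2025},
we assume that $\|\phi(s)\|_2\le1$ and that the smallest eigenvalue $\lmin$ of
$\Sigma_\phi=\E[\phi(s)\phi(s)^\top]$ is positive. Note that $\lmin\le1$.

\subsection{Distributional Policy Evaluation}
Let $\eta=(\eta(s))_s$ be a family of signed measures of total mass one on
$[0,(1-\gamma)^{-1}]$, with cumulative distribution functions (CDFs)
$F_{\eta(s)}$. The distributional Bellman operator $\mathcal T^\pi$ pushes
$\eta(s')$ forward by $x\mapsto r+\gamma x$ and averages over $(r,s')$ given $s$.
The family of return distributions is its fixed point. The $\mu_\pi$-weighted
Cram\'er and $1$-Wasserstein distances are defined by
\[
 \ell_{2,\mu_\pi}^2(\eta,\eta')=\E\int(F_{\eta(s)}-F_{\eta'(s)})^2\,dx,\qquad
 W_{1,\mu_\pi}^2(\eta,\eta')=\E\Big[\Big(\int|F_{\eta(s)}-F_{\eta'(s)}|\,dx\Big)^2\Big].
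\]

\section{Linear-Categorical TD Learning}\label{sec:algorithm}

The definitions in this section are those of \cite[Section~3]{peng2025}. For an
integer $K\ge1$, let $\iota_K=1/(K(1-\gamma))$ and $x_k=k\iota_K$. Given
$\Theta\in\R^{d\times K}$, let $\eta_\Theta(s)$ be the signed measure of mass one
on $\{x_0,\dots,x_K\}$ with
\[
 F_{\eta_\Theta(s)}(x_k)=(\Theta^\top\phi(s))_k+\frac{k+1}{K+1},\qquad 0\le k<K.
\]
For $r\in[0,1]$ and $0\le j\le K$, define $g_j(r)\in\R^K$ by
\[
 g_{j,k}(r)=\big(1-|r+\gamma x_j-x_k|/\iota_K\big)_+ .
\]
Let $\tilde G(r)\in\R^{K\times K}$ have columns $g_j(r)-g_K(r)$, $0\le j<K$, and
let $C$ be the partial-sum matrix, $(Cv)_k=\sum_{i\le k}v_i$. Put
\[
 Y(r)=C\tilde G(r)C^{-1},\qquad
 c(r)=\frac1{K+1}\,C\Big(\sum_{j=0}^Kg_j(r)-\mathbf 1_K\Big).
\]
Starting from a deterministic $\Theta_0$, with constant step size $\alpha$, the
algorithm is
\begin{equation}\label{eq:lctd}
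 \text{\LCTD:}\qquad \Theta_t=\Theta_{t-1}-\alpha(A_t\Theta_{t-1}-b_t),
\end{equation}
where the linear map $A_t$ on $\R^{d\times K}$ and the matrix $b_t$ are given by
\[
 A_tU=\phi(s_t)\big(U^\top\phi(s_t)-Y(r_t)U^\top\phi(s_t')\big)^\top,\qquad
 b_t=\phi(s_t)c(r_t)^\top .
\]
Let $\bar A=\E A_t$ and $\bar b=\E b_t$. The target $\Theta^\star$ is the
solution of
\begin{equation}\label{eq:target}
 \bar A\Theta^\star=\bar b .
\end{equation}
It exists and is unique by Lemma~\ref{lem:polar}. Eqn.~\eqref{eq:target} is the
linear-categorical projected Bellman equation written in coordinates
\cite[Theorem~3.1]{peng2025}; for completeness we check this in
Appendix~\ref{app:bellman}. For even $T\ge2$, the output is the tail average
\[
 \bar\Theta_T=\frac1N\sum_{t=n}^{T}\Theta_t,\qquad n=T/2,\quad N=n+1 .
\]

\section{Non-Asymptotic Statistical Analysis}\label{sec:results}

The quantity to be bounded is the estimation error
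$\cL(\Theta)=W_{1,\mu_\pi}(\eta_\Theta,\eta_{\Theta^\star})$. Define
\[
 \|U\|_{V_1}^2=\E\|U^\top\phi(s)\|^2,\qquad\text{so that}\qquad
 \|U\|_{V_1}^2\ge\lmin\|U\|^2 .
\]
Our $\|\cdot\|_{V_1}$ and $\|\cdot\|$ are exactly the norms called
$\|\cdot\|_{V_1}$ and $\|\cdot\|_{V_2}$ in \cite{peng2025}. We abbreviate
\[
 R=\|\Theta^\star\|_{V_1}+1,\qquad D=\|\Theta_0-\Theta^\star\|,\qquad
 \kappa=(1-\gamma)\lmin .
\]

\subsection{\texorpdfstring{$L^2$}{L2} Convergence}

\begin{theorem}[$L^2$ Convergence]\label{thm:l2}
For every $K\ge1$, every $\alpha\in(0,1/4]$ and every even $T\ge2$,
\[
 \E[\cL(\bar\Theta_T)^2]\le\frac{16}{(1-\gamma)^2\lmin}
 \left[\frac{8R^2}{N}\Big(1+\frac1{\alpha\kappa N}\Big)
 +\frac{(1-\alpha\kappa)^{T/2}D^2}{\alpha^2N^2}\right].
\]
\end{theorem}

\begin{remark}[Comparison with the Original Theorem]\label{rem:compare}
Set
\[
 \cE_1=\frac{R}{\sqrt T(1-\gamma)\sqrt{\lmin}},\quad
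 \cE_2=\frac{R}{T\sqrt\alpha(1-\gamma)^{3/2}\lmin},\quad
 \cE_3=\frac{(1-\frac12\alpha(1-\sqrt\gamma)\lmin)^{T/2}D}{T\alpha(1-\gamma)\sqrt{\lmin}}.
\]
In this notation, \cite[Theorem~4.1]{peng2025} asserts that for
$K\ge(1-\gamma)^{-1}$ and $\alpha<(1-\sqrt\gamma)/76$,
\[
 \E^{1/2}[\cL(\bar\Theta_T)^2]\lesssim
 \big(1+\sqrt{\alpha/\kappa}\big)\cE_1+\cE_2+\big(1+\sqrt{\alpha/\kappa}\big)\cE_3 .
\]
We have $N\ge T/2$ and
$\sqrt{1-\alpha\kappa}\le1-\frac12\alpha\kappa\le1-\frac12\alpha(1-\sqrt\gamma)\lmin$.
Taking square roots in Theorem~\ref{thm:l2} therefore gives
\[
 \E^{1/2}[\cL(\bar\Theta_T)^2]\lesssim\cE_1+\cE_2+\cE_3 ,
\]
which implies the original bound term by term, under weaker hypotheses.
\end{remark}

The corresponding sample complexity is derived in Appendix~\ref{app:cor}.

\begin{corollary}\label{cor:l2}
Let $\alpha\in(0,1/4]$ and $\varepsilon>0$. Then
$\E^{1/2}[\cL(\bar\Theta_T)^2]\le\varepsilon$ whenever
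\[
 T\gtrsim\frac{R^2}{\varepsilon^2(1-\gamma)^2\lmin}
 +\frac{\log(\mathrm e+D/\varepsilon)}{\alpha(1-\gamma)\lmin}.
\]
\end{corollary}

\paragraph{A Universal Step Size.}
For $\alpha=1/4$ and $\varepsilon\in(0,1)$, this reads
\[
 T=\widetilde{\mathcal O}\big(\varepsilon^{-2}(1-\gamma)^{-2}\lmin^{-1}R^2\big).
\]
In \cite{peng2025}, an instance-independent step size costs an extra factor
$\lmin^{-1}$. Tuning the step size to $\lmin$ still leaves
$\varepsilon^{-2}+\lmin^{-1}$ in place of $\varepsilon^{-2}$, which is called the
sample size barrier there. Corollary~\ref{cor:l2} shows that the algorithm
suffers neither loss.

\subsection{Convergence in \texorpdfstring{$L^p$}{Lp} and with High Probability}

Higher moments only require a step size of order $1/p$. The next two results are
proved in Appendix~\ref{app:omitted}.

\begin{theorem}[$L^p$ Convergence]\label{thm:lp}
For every $K\ge1$, $p\ge2$, $\alpha\in(0,1/(12p)]$ and even $T\ge2$,
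\[
 \E^{2/p}[\cL(\bar\Theta_T)^p]\le\frac{16}{(1-\gamma)^2\lmin}
 \left[\frac{24pR^2}{N}\Big(1+\frac2{\alpha\kappa N}\Big)
 +\frac{(1-\alpha\kappa)^{T/2}D^2}{\alpha^2N^2}\right].
\]
\end{theorem}

As in Remark~\ref{rem:compare}, it follows that
$\E^{1/p}[\cL(\bar\Theta_T)^p]\lesssim\sqrt p\,\cE_1+\sqrt p\,\cE_2+\cE_3$.
This implies \cite[Theorem~E.1]{peng2025}, which assumes $K\ge(1-\gamma)^{-1}$ and
$\alpha<(1-\sqrt\gamma)/(38(p+\log T))$, and whose bound is
\[
 \sqrt p\Big(1+\frac{\sqrt{\alpha p}+\alpha p}{\sqrt\kappa}\Big)\cE_1
 +\sqrt p\,\big(1+\sqrt{\alpha p}\big)\cE_2+\big(1+p\sqrt{\alpha/\kappa}\big)\cE_3 .
\]
The high-probability theorem \cite[Theorem~4.2]{peng2025} is that bound combined
with Markov's inequality. It now takes the following form.

\begin{corollary}[High-Probability Convergence]\label{cor:hp}
Let $\varepsilon>0$, $\delta\in(0,1)$, $p=\max\{2,\log(1/\delta)\}$ and
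$\alpha\in(0,1/(12p)]$. Then $\cL(\bar\Theta_T)\le\varepsilon$ with probability at
least $1-\delta$ whenever
\[
 T\gtrsim\frac{pR^2}{\varepsilon^2(1-\gamma)^2\lmin}
 +\frac{\log(\mathrm e+D/\varepsilon)}{\alpha(1-\gamma)\lmin}.
\]
\end{corollary}

Since $38\log(T/\delta^2)\ge12p$ for $T\ge2$, this covers all the step sizes
$\alpha<(1-\sqrt\gamma)/(38\log(T/\delta^2))$ allowed in
\cite[Theorem~4.2]{peng2025}.

\section{Proof of the Main Theorem}\label{sec:proof}

We first bound $Y(r)$ and $c(r)$, then compare the mean of an update with its
second moment, and finally track one potential.

\subsection{The Categorical Bellman Matrix}

The matrix $Y(r)$ records how the cells of the grid overlap with their images
under $x\mapsto r+\gamma x$. This map shrinks each cell by the factor $\gamma$
and moves each point by at most $1$, which gives the two bounds below.

\begin{lemma}\label{lem:overlap}
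For all $r\in[0,1]$ and $v\in\R^K$, we have $\|Y(r)v\|^2\le\gamma\|v\|^2$ and
$\|c(r)\|\le1$.
\end{lemma}

\begin{proof}
We drop $r$ from the notation. Let $h(z)=\min\{(z)_+,1\}$ and
\[
 y_j=(r+\gamma x_j)/\iota_K=(1-\gamma)Kr+\gamma j\in[0,K],\qquad 0\le j\le K .
\]
Then $g_{j,k}=h(k+1-y_j)-h(k-y_j)$, so partial sums telescope to
$(Cg_j)_k=h(k+1-y_j)$. This is the length of $[k,k+1]\cap[y_j,\infty)$. The $j$th
column of $\tilde GC^{-1}$ is $g_j-g_{j+1}$, and hence
\begin{equation}\label{eq:overlap}
 Y_{kj}=h(k+1-y_j)-h(k+1-y_{j+1})
 =\operatorname{length}\big([k,k+1]\cap[y_j,y_{j+1}]\big).
\end{equation}
Thus $Y$ is nonnegative, its rows sum to at most $1$, and its columns sum to
$\gamma$. By Cauchy--Schwarz,
$\sum_k(\sum_jY_{kj}v_j)^2\le\sum_{k,j}Y_{kj}v_j^2=\gamma\sum_jv_j^2$.

For the second bound, let $S(z)=\sum_{j=0}^Kh(z-j)=\min\{(z)_+,K+1\}$ and
$L=(1-\gamma)K$. Since $|y_j-j|=(1-\gamma)|Kr-j|\le L$ and $h$ is nondecreasing,
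\[
 k+1-L\le S(k+1-L)\le\sum_{j=0}^Kh(k+1-y_j)\le S(k+1+L)\le k+1+L .
\]
The sum in the middle equals $(K+1)c_k+k+1$. So $|c_k|\le1-\gamma$ for every
$k$, and $\|c\|\le1$.
\end{proof}

\subsection{Polarization}

\begin{lemma}\label{lem:polar}
For every fixed $U\in\R^{d\times K}$,
\begin{equation}\label{eq:polar}
 2\langle U,\bar AU\rangle\ \ge\ (1-\gamma)\|U\|_{V_1}^2+\E\|A_tU\|^2
 \ \ge\ \kappa\|U\|^2+\E\|A_tU\|^2 .
\end{equation}
In particular $\bar A$ is invertible. Moreover, for every $\Theta$,
\begin{equation}\label{eq:loss}
 \cL(\Theta)\le\|\Theta-\Theta^\star\|_{V_1}
 \le\frac{2}{(1-\gamma)\sqrt{\lmin}}\,\|\bar A(\Theta-\Theta^\star)\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $u=U^\top\phi(s_t)$ and $v=Y(r_t)U^\top\phi(s_t')$, so that
$A_tU=\phi(s_t)(u-v)^\top$. Then
\[
 2\langle U,A_tU\rangle=2\langle u,u-v\rangle=\|u\|^2-\|v\|^2+\|u-v\|^2 .
\]
Here $\|u-v\|\ge\|A_tU\|$ and $\E\|u\|^2=\|U\|_{V_1}^2$. Also
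$\E\|v\|^2\le\gamma\|U\|_{V_1}^2$, by Lemma~\ref{lem:overlap} and
$s_t'\sim\mu_\pi$. Taking expectations gives Eqn.~\eqref{eq:polar}.

Now take $U=\Theta-\Theta^\star$. The CDFs of $\eta_\Theta(s_t)$ and
$\eta_{\Theta^\star}(s_t)$ differ by $u_k$ on $[x_k,x_{k+1})$. Their $L^1$
distance is thus $\iota_K\sum_k|u_k|\le\|u\|$, by Cauchy--Schwarz, which proves
the first inequality in Eqn.~\eqref{eq:loss}. The second follows from
$(1-\gamma)\|U\|_{V_1}^2\le2\|U\|\|\bar AU\|\le2\lmin^{-1/2}\|U\|_{V_1}\|\bar AU\|$.
\end{proof}

\subsection{One Potential for the Iterate and Its Average}

Let $\Delta_t=\Theta_t-\Theta^\star$ and $e_t=A_t\Theta^\star-b_t$. Then
$\E e_t=0$. By Lemma~\ref{lem:overlap} and Minkowski's inequality,
\begin{equation}\label{eq:noise}
 \|e_t\|\le\|\Theta^{\star\top}\phi(s_t)\|+\|\Theta^{\star\top}\phi(s_t')\|+1,
 \qquad \E\|e_t\|^2\le4R^2 .
\end{equation}
Write $\E_{t-1}$ for the expectation given the first $t-1$ transitions.
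Eqn.~\eqref{eq:lctd} becomes
\[
 \Delta_t=\Delta_{t-1}-\alpha H_t,\qquad H_t=A_t\Delta_{t-1}+e_t,\qquad
 \E_{t-1}H_t=\bar A\Delta_{t-1}.
\]
Each $\Delta_t$ is a bounded random variable, so all moments below are finite.
Define
\[
 M_t=\Delta_t+\alpha\sum_{n\le i<t}\bar A\Delta_i,\qquad
 Z_t=(\Delta_t,M_t),\qquad \|Z_t\|^2=\|\Delta_t\|^2+\|M_t\|^2,
\]
where pairs carry the product inner product. The process $M_t$ equals $\Delta_t$
up to time $n$ and is a martingale from then on. Indeed, the increment
$\xi_t=Z_t-Z_{t-1}$ is
\begin{equation}\label{eq:increment}
 \xi_t=\begin{cases}
 -\alpha\,(H_t,\ H_t), & t\le n,\\
 -\alpha\,(H_t,\ H_t-\E_{t-1}H_t), & t>n.
 \end{cases}
\end{equation}
For the analysis we run one extra step. Then
$M_{T+1}-\Delta_{T+1}=\alpha N\bar A(\bar\Theta_T-\Theta^\star)$, so
Eqn.~\eqref{eq:loss} gives
\begin{equation}\label{eq:readout}
 \cL(\bar\Theta_T)^2\le\frac{8\,\|Z_{T+1}\|^2}{\alpha^2N^2(1-\gamma)^2\lmin}.
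\end{equation}

It remains to bound the potential $\|Z_t\|^2$. Theorem~\ref{thm:l2} uses the next
lemma with $\beta=1$; the parameter is there for the higher moments.

\begin{lemma}\label{lem:drift}
Let $\beta\ge1$ and $\alpha\le1/(4\beta)$. Put $\kappa_t=\kappa$ for $t\le n$ and
$\kappa_t=0$ for $t>n$. Then for all $t\ge1$,
\[
 \E_{t-1}\big[2\langle Z_{t-1},\xi_t\rangle+\beta\|\xi_t\|^2\big]
 \le-\alpha\kappa_t\|Z_{t-1}\|^2+16\beta\alpha^2R^2 .
\]
\end{lemma}

\begin{proof}
Let $q=\E_{t-1}\|A_t\Delta_{t-1}\|^2$. Centering does not increase a second
moment, so Eqns.~\eqref{eq:increment} and~\eqref{eq:noise} give
\[
 \beta\,\E_{t-1}\|\xi_t\|^2\le2\beta\alpha^2\,\E_{t-1}\|H_t\|^2
 \le4\beta\alpha^2(q+4R^2)\le\alpha q+16\beta\alpha^2R^2 .
\]
Since $A_t$ is independent of the past, Eqn.~\eqref{eq:polar} applies
conditionally with $U=\Delta_{t-1}$. Using
$Z_{t-1}=(\Delta_{t-1},\Delta_{t-1})$ for $t\le n$, we obtain
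\[
 2\,\E_{t-1}\langle Z_{t-1},\xi_t\rangle=
 \begin{cases}
 -4\alpha\langle\Delta_{t-1},\bar A\Delta_{t-1}\rangle
   \le-\alpha\kappa\|Z_{t-1}\|^2-2\alpha q, & t\le n,\\
 -2\alpha\langle\Delta_{t-1},\bar A\Delta_{t-1}\rangle\le-\alpha q, & t>n.
 \end{cases}
\]
Adding the two displays proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:l2}]
We have
$\|Z_t\|^2-\|Z_{t-1}\|^2=2\langle Z_{t-1},\xi_t\rangle+\|\xi_t\|^2$. By
Lemma~\ref{lem:drift} with $\beta=1$, the numbers $m_t=\E\|Z_t\|^2$ satisfy
\begin{equation}\label{eq:recursion}
 m_t\le(1-\alpha\kappa_t)m_{t-1}+w,\qquad m_0=2D^2,
\end{equation}
with $w=16\alpha^2R^2$. The first $n$ steps produce a geometric series, and each
of the next $N$ steps adds at most $w$. Hence
\begin{equation}\label{eq:solved}
 m_{T+1}\le2(1-\alpha\kappa)^{n}D^2+w\Big(\frac1{\alpha\kappa}+N\Big).
\end{equation}
Substituting this into Eqn.~\eqref{eq:readout} completes the proof.
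\end{proof}

\begin{remark}[Comparison with the Original Proof]
Lemma~\ref{lem:overlap} replaces the case analysis of
\cite[Appendix~H]{peng2025}. It also replaces the comparison with a continuous
uniform law in \cite[Lemma~G.4]{peng2025}, which is where $K\ge(1-\gamma)^{-1}$
was needed. Lemma~\ref{lem:polar} replaces the spectral bound for an expected
Kronecker product \cite[Lemma~5.4]{peng2025}. Lemma~\ref{lem:drift} replaces both
the exponential stability estimate \cite[Lemma~5.3]{peng2025} and the imported
result \cite[Theorem~1]{samsonov2024}. The latter bounds the multiplicative noise
by the size of $\Delta_t$, which costs the factor $1+\sqrt{\alpha/\kappa}$. Here
that noise is the term $q$, and it cancels.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

The finite-sample bounds for \LCTD\ in the generative model setting follow from
one inequality for a single step of the algorithm. The grid enters the dynamics
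only through the two bounds of Lemma~\ref{lem:overlap}. Ordinary linear TD
satisfies the same two bounds, with $Y(r)=\gamma$ and $c(r)=r$ on the real line,
which explains why the two algorithms obey the same rates. We have not treated
Markovian samples, which \cite{peng2025} discusses in a remark without stating a
theorem, or the instance-dependent refinements of \cite{jin2025}.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Distributional Reinforcement Learning.}
The algorithm and the theorem reproved here are due to Peng et al.\
\cite{peng2025}. The $\sqrt\gamma$-contraction of the categorical Bellman operator
in the Cram\'er distance goes back to Rowland et al.\ \cite{rowland2018}. The
matrix $Y(r)$ appears in \cite{rowland2024,peng2025}, and \cite{peng2025} already
bounds it through its row and column sums; Eqn.~\eqref{eq:overlap} makes those
sums immediate. Eqn.~\eqref{eq:loss} is \cite[Lemma~5.1]{peng2025} with a shorter
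proof. Jin et al.\ \cite{jin2025} give instance-dependent upper and lower bounds,
and remove the sample size barrier with a variance-reduced algorithm.

\paragraph{Stochastic Approximation.}
One-step analysis of the squared error is standard for ordinary TD; see
\cite{bhandari2018,srikant2019,mitra2024}. Eqn.~\eqref{eq:polar} is a
vector-valued form of an inequality known for ordinary TD. Comparisons of this
kind underlie the universal step size of Lakshminarayanan and Szepesv\'ari
\cite{lakshminarayanan2018} and the variance-reduced analysis of Mustafin et al.\
\cite{mustafin2024}. They are closely related to the Dirichlet form decomposition
in \cite{ollivier2018,liu2021}. Expressing the averaged error as a martingale plus
a remainder goes back to \cite{polyak1992}, and the telescoping identity behind
Eqn.~\eqref{eq:readout} is used in \cite{mou2020,durmus2022,samsonov2024}.
Recursions for higher moments of the iterates, with step sizes that shrink with
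$p$, appear in \cite{bach2013,srikant2019,mou2020}. What we have not seen elsewhere
is the joint potential $\|\Delta_t\|^2+\|M_t\|^2$, through which
Eqn.~\eqref{eq:polar} controls the iterate, the average and all their moments at
once.

For ordinary TD, Kobeissi and Berthier \cite{kobeissi2026} recently proved a
mean-square rate that depends on $d$ instead of $\lmin$ for step sizes of order
$1-\gamma$, and a second rate for all $\alpha<2/(1+\gamma)$. Lee and Orabona
\cite{lee2026} give high-probability bounds under Markovian sampling with
decreasing step sizes.

\section{Omitted Proofs in Section~\ref{sec:algorithm}}\label{app:bellman}

Let $\Pi$ be the $\ell_{2,\mu_\pi}$-projection onto
$\{\eta_\Theta:\Theta\in\R^{d\times K}\}$. We check that
$\eta_\Theta=\Pi\mathcal T^\pi\eta_\Theta$ if and only if $\bar A\Theta=\bar b$.

Let $v=\Theta^\top\phi(s')$ and set $v_{-1}=v_K=0$. Then $\eta_\Theta(s')$ has mass
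$v_j-v_{j-1}+\frac1{K+1}$ at $x_j$. In the notation of the proof of
Lemma~\ref{lem:overlap}, the CDF of a unit mass at $r+\gamma x_j$ has average
$h(k+1-y_j)$ over $[x_k,x_{k+1})$. By summation by parts and
Eqn.~\eqref{eq:overlap}, the CDF of the pushforward of $\eta_\Theta(s')$ has
average
\[
 \sum_{j=0}^K\Big(v_j-v_{j-1}+\frac1{K+1}\Big)h(k+1-y_j)
 =\big(Y(r)v+c(r)\big)_k+\frac{k+1}{K+1}
\]
over that cell. The CDFs of the model form an affine subspace of
$L^2(\mu_\pi\times dx)$ whose directions are spanned by the functions
$\phi_i(s)\mathbf 1\{x_k\le x<x_{k+1}\}$. Thus
$\eta_\Theta=\Pi\mathcal T^\pi\eta_\Theta$ holds exactly when the difference of the
CDFs of $\eta_\Theta$ and $\mathcal T^\pi\eta_\Theta$ is orthogonal to all these
functions, that is, when
\[
 \E\Big[\phi(s)\big(\Theta^\top\phi(s)-Y(r)\Theta^\top\phi(s')-c(r)\big)^\top\Big]=0 .
\]
This is $\bar A\Theta=\bar b$. \qed

\section{Omitted Proofs in Section~\ref{sec:results}}\label{app:omitted}

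\subsection{Proof of Theorem~\ref{thm:lp}}

We show that the $L^{p/2}$ norm of a shifted potential obeys the same recursion
\eqref{eq:recursion}. Put
\[
 w=48p\alpha^2R^2,\qquad \rho=\sqrt{w/(\alpha\kappa)},\qquad
 Q_t=\|Z_t\|^2+\rho^2 .
\]

\paragraph{Bounding the Increments.}
By Lemma~\ref{lem:overlap}, $\|A_tU\|\le2\|U\|$, and hence
$\|\bar AU\|\le2\|U\|$. By Eqn.~\eqref{eq:noise},
$\|e_t\|\le2\|\Theta^\star\|+1\le2R/\sqrt{\lmin}$. Since $p\alpha\le1/12$, we also
have $64p^2\alpha^2R^2/\lmin\le48p\alpha R^2/\kappa=\rho^2$. So
Eqn.~\eqref{eq:increment} gives
\begin{equation}\label{eq:small}
 p\|\xi_t\|\le p\alpha\Big(6\|\Delta_{t-1}\|+\frac{4R}{\sqrt{\lmin}}\Big)
 \le\frac{\|Z_{t-1}\|+\rho}{2}\le\sqrt{Q_{t-1}} .
\end{equation}

\paragraph{Taylor Expansion.}
The smooth function $f(z)=(\|z\|^2+\rho^2)^{p/2}$ has gradient
$p(\|z\|^2+\rho^2)^{p/2-1}z$. Its second derivative in a direction $\xi$ is
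\[
 p(\|z\|^2+\rho^2)^{p/2-1}
 \Big(\|\xi\|^2+(p-2)\frac{\langle z,\xi\rangle^2}{\|z\|^2+\rho^2}\Big)
 \le p^2(\|z\|^2+\rho^2)^{p/2-1}\|\xi\|^2 .
\]
On the segment from $Z_{t-1}$ to $Z_t$, Eqn.~\eqref{eq:small} and the triangle
inequality give $(\|z\|^2+\rho^2)^{1/2}\le(1+1/p)\sqrt{Q_{t-1}}$. As
$(1+1/p)^{p-2}\le3$, Taylor's formula yields
\[
 Q_t^{p/2}\le Q_{t-1}^{p/2}
 +\frac p2\,Q_{t-1}^{p/2-1}\big(2\langle Z_{t-1},\xi_t\rangle+3p\|\xi_t\|^2\big).
\]

\paragraph{The Recursion.}
Apply Lemma~\ref{lem:drift} with $\beta=3p$, which is allowed because
$\alpha\le1/(12p)$. The convex function $x\mapsto x^{p/2}$ on $[0,\infty)$ lies
above its tangent at $Q_{t-1}$, so
\begin{align*}
 \E_{t-1}Q_t^{p/2}
 &\le Q_{t-1}^{p/2}+\frac p2\,Q_{t-1}^{p/2-1}\big(w-\alpha\kappa_t\|Z_{t-1}\|^2\big)\\
 &\le\big(Q_{t-1}+w-\alpha\kappa_t\|Z_{t-1}\|^2\big)^{p/2}
 =\big((1-\alpha\kappa_t)Q_{t-1}+\alpha\kappa_t\rho^2+w\big)^{p/2}.
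\end{align*}
Take expectations and use Minkowski's inequality in $L^{p/2}$. It follows that
$m_t=\E^{2/p}[Q_t^{p/2}]-\rho^2$ satisfies Eqn.~\eqref{eq:recursion}, and hence
Eqn.~\eqref{eq:solved}, with the present value of $w$. Therefore
\[
 \E^{2/p}\big[\|Z_{T+1}\|^p\big]\le m_{T+1}+\rho^2
 \le2(1-\alpha\kappa)^nD^2+48p\alpha^2R^2\Big(\frac2{\alpha\kappa}+N\Big).
\]
Eqn.~\eqref{eq:readout} now gives the theorem. \qed

\subsection{Proofs of Corollaries~\ref{cor:l2} and~\ref{cor:hp}}\label{app:cor}

In both corollaries, the condition on $T$, with a large enough universal
constant, ensures $\alpha\kappa N\ge1$. Then
\[
 \frac1{(1-\gamma)^2\lmin\alpha^2N^2}=\frac{\lmin}{(\alpha\kappa N)^2}\le1 .
\]
Hence Theorem~\ref{thm:l2} (with $p=2$) and Theorem~\ref{thm:lp}, on their
respective ranges of $\alpha$, give
\[
 \E^{2/p}[\cL(\bar\Theta_T)^p]\lesssim
 \frac{pR^2}{(1-\gamma)^2\lmin T}+\mathrm e^{-\alpha\kappa T/2}D^2 .
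\]
The condition on $T$ thus makes the left side at most
$(\varepsilon/\mathrm e)^2$. This proves Corollary~\ref{cor:l2}. For
Corollary~\ref{cor:hp}, Markov's inequality gives
$\mathbb P(\cL(\bar\Theta_T)>\varepsilon)\le\mathrm e^{-p}\le\delta$. \qed

\end{document}
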